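# Converting noisy data between mixtures of local privacy mechanisms of small leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under free-will privacy, every user sanitizes his datum with a mechanism of his choice. We ask when the reports of one such mixture can be turned into the reports of another, without knowing the distribution of the secrets. We make two assumptions. The first is that report probabilities stay within a factor $K$ of reference values, which local differential privacy guarantees on the whole simplex. The second is that the leverage, i.e. the relative standard error with which these probabilities can be estimated, is below an inverse power of $K$ times a logarithm. Under these assumptions, conversion with small total variation error is possible whenever the Fisher information of the source exceeds that of the target by an arbitrarily small fixed fraction. This information condition is sharp in every direction in which the simplex has room for one standard error. Either mixture may be replaced by a Gaussian observation. For instance, on $k$ secrets and at a privacy level $\epsilon\le1$, about $k\log^6k$ Rappor reports suffice for conversion into $k$-RR reports, although learning the distribution takes order $k^2/\epsilon^2$ reports. We also obtain one estimator that is locally minimax for all norms at once, with the sharp constant, away from the boundary of the simplex.

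## 1. Introduction

In the local privacy model, a collector has to infer the distribution of a sensitive attribute from obfuscated reports. The authors of [1] considered the situation in which the users apply different mechanisms. They showed experimentally that treating each mechanism separately loses accuracy. They also showed that accuracy is lost when the iterative Bayesian update treats all reports as if they came from the average mechanism. This leaves a question that does not depend on any estimator: what is a mixture of reports worth, and can it be replaced by something simpler without loss?

Existing analyses fix an estimator or a loss. The authors of [2] proved the consistency of the iterative Bayesian update for a single mechanism. The authors of [3], [4], [5], [6] studied the estimation error under losses such as $\ell_1$ and $\ell_2$. In this paper we compare the data themselves. We look for a randomized map that takes the reports of one mixture and returns data whose *joint* law is nearly that of the reports of another. Such a map transfers every estimator, test and confidence region. Since it is a post-processing, it has no privacy cost.

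This is Le Cam's comparison of experiments [7]. For a fixed alphabet, finitely many fixed mechanisms and a number of users tending to infinity, his theory shows that the Fisher information governs the answer. A large-sample comparison for two hypotheses is given in [8]. For growing dimension, the closest results concern unsanitized data [9]. In particular, the bounds of [10], [11] make $n$ samples on $k$ symbols of comparable probabilities equivalent to a Gaussian observation when $n\gg k^2$. Those results give up no samples. We give up an arbitrarily small fraction of the information. In return, we reach sample sizes nearly linear in $k$, and all the users may have different mechanisms.

The order that arises is a known one. The authors of [12] showed that domination of the Fisher information at all inputs is the *less noisy* order on channels. For a single report, it is strictly weaker than the existence of a post-processing. We show that for a population of small leverage the two notions approximately coincide.

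**Table 1. Notations**

| Symbol | Meaning |
|---|---|
| $k$, $\theta$ | number of secrets, and their distribution |
| $T$ | vectors of $\mathbb R^k$ with sum zero |
| $\mathbf A$, $\mathbf B$ | the source and the target |
| $J_{\mathbf A}(\theta)$ | Fisher information of $\mathbf A$ |
| $\pi$, $K$, $\Theta$ | reference distribution, ratio bound, admissible distributions |
| $\beta$ | leverage |
| $\delta$, $\eta$ | fraction of information given up, and conversion error |
| $c$, $C$ | positive absolute constants |

### 1.1 Contributions

- Under bounded ratios and small leverage, we convert any mixture or Gaussian observation into any other one that has slightly less Fisher information (Theorem 1).
- We show that the information condition is sharp, and that the leverage condition cannot be dropped (Propositions 1 and 2).
- Under the same assumptions, we combine a mixture into independent reports of one mechanism, and compute the rate from Rappor to $k$-RR (Section 5).
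- Under the same assumptions, we reduce estimation to a Gaussian problem. We deduce a sharp local minimax theorem for all norms, away from the boundary (Section 6).

## 2. Preliminaries

### 2.1 Mechanisms

A mechanism is a stochastic matrix with $k$ rows and finitely many columns, none of them zero. If $a$ is a column, then $\theta a$ is the probability of the corresponding report. The mechanism is $\epsilon$-locally differentially private ($\epsilon$-LDP) if the entries of each column are within a factor $e^\epsilon$ of each other.

The $k$-RR mechanism reports the secret with probability $e^\epsilon/(e^\epsilon+k-1)$, and otherwise a uniformly chosen other value. Rappor flips each bit of the one-hot encoding of the secret independently with probability $1/(1+e^{\epsilon/2})$. Both are $\epsilon$-LDP [3]. An $\varepsilon$-geo-indistinguishable mechanism on a domain of diameter $D$ is $\varepsilon D$-LDP.

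### 2.2 Standard tools

**Gaussian post-processing.** If $M^\top M\preceq M'^\top M'$, then $\mathcal N(Mv,I)$ can be produced from $\mathcal N(M'v,I)$ without knowing $v$. Indeed $M=UM'$ for a contraction $U$, so we apply $U$ and add $\mathcal N(0,I-UU^\top)$.

**Matrix Chernoff bounds** [13]. Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq\gamma I$. Let the eigenvalues of $\sum\mathbf EX_i$ lie in $[\lambda_-,\lambda_+]$. For $0<\delta\le1$ and $L>0$, with probability at least $1-2de^{-L}$,
$$\big((1-\delta)\lambda_--\gamma L/\delta\big)I\preceq\sum X_i\preceq\big((1+\delta)\lambda_++\gamma L/\delta\big)I.\tag{1}$$

**Anderson's inequality** [14]. For a centered Gaussian vector $G$, any norm and any vector $u$, we have $P(\|G+u\|>r)\ge P(\|G\|>r)$.

## 3. Local privacy model

The secrets are drawn independently from $\theta$. A *mixture* is a fixed list $\mathbf A=(A^1,\dots,A^n)$ of mechanisms, whose output alphabets may differ. User $i$ applies $A^i$, and the collector knows which mechanism produced each report. The Fisher information is the quadratic form
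$$J_{\mathbf A}(\theta)[v]=\sum_{i=1}^n\ \sum_{a\text{ column of }A^i}\frac{(va)^2}{\theta a},\qquad v\in T.$$

Fix a distribution $\pi$ of full support. A *Gaussian observation with information $H$* is one draw from $\mathcal N(M(\theta-\pi),I)$, where $|Mv|^2=H[v]$. Its Fisher information is $H$ at every $\theta$, and it has no users and no columns.

Let each of $\mathbf A$ and $\mathbf B$ be a mixture or a Gaussian observation. Let $N$ be one plus their total number of users. For $K\ge1$ define
$$\Theta=\{\theta:\ K^{-1}\le\theta a/\pi a\le K\text{ for every column }a\text{ of }\mathbf A\text{ or }\mathbf B\}.$$
For $\epsilon$-LDP mechanisms and $K=e^\epsilon$, this is the whole simplex. For arbitrary mechanisms, it contains every $\theta$ with $\pi/K\le\theta\le K\pi$.

The *leverage* is the least $\beta\in[0,\infty]$ such that
$$|va|/\pi a\le\beta\,J_{\mathbf A}(\pi)[v]^{1/2}$$
for all $v\in T$ and all columns $a$ of $\mathbf A$ or $\mathbf B$. It is the largest relative standard error with which the source estimates the probability of a report. It can be small even when $\theta$ is not identifiable. For $\theta\in\Theta$ the definitions give
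$$K^{-1}J_{\mathbf A}(\pi)\preceq J_{\mathbf A}(\theta)\preceq KJ_{\mathbf A}(\pi),\qquad |va|/\theta a\le K^{3/2}\beta\,J_{\mathbf A}(\theta)[v]^{1/2}.\tag{2}$$

Given $\delta,\eta\in(0,1/2]$, our assumption is
$$\beta\le c_0\left(\frac{\delta}{K\log(NkK/\delta\eta)}\right)^3,\tag{3}$$
where $c_0$ is a sufficiently small absolute constant.

## 4. Conversion between mixtures

The *error at $\theta$* of a randomized map $F$ is the total variation distance, under $\theta$, between the law of $F(\text{data of }\mathbf A)$ and the law of the entire data of $\mathbf B$. Our main result is the following. All proofs are in the appendices.

**Theorem 1.** *Suppose that (3) holds. Then there is a randomized map, not depending on $\theta$, whose error is at most $\eta$ at every $\theta\in\Theta$ that satisfies*
$$J_{\mathbf B}(\theta)\preceq(1-\delta)\,J_{\mathbf A}(\theta).$$

Note that the inequality is needed only at the true $\theta$, and that $\eta$ enters (3) only through a logarithm. The next proposition shows that $1-\delta$ cannot be replaced by $1+\delta$.

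**Proposition 1.** *Suppose that (3) holds, that $\theta\in\Theta$, and that $\theta+v$ is a distribution. If $J_{\mathbf A}(\theta)[v]=1$ and $J_{\mathbf B}(\theta)[v]\ge1+\delta$, then every map has error at least $c\delta^2$ at $\theta$ or at $\theta+v$.*

For $n$ unsanitized samples, uniform $\pi$ and a Gaussian target, we have $\beta^2=(k-1)/n$. For fixed $K,\delta,\eta$, Theorem 1 therefore needs $n$ of order $k\log^6k$. This is optimal up to the logarithms.

**Proposition 2.** *Let $\mathbf A$ consist of $n=k/1000$ unsanitized samples, with $\pi$ uniform and $K=2$. Let $\mathbf B$ be Gaussian with information $nk|v|^2/4$. Then $J_{\mathbf B}\preceq J_{\mathbf A}/2$ on $\Theta$, but the worst error over $\Theta$ of any map tends to $1$ as $k\to\infty$.*

The proof of Theorem 1 passes through a Gaussian observation, and uses an exact identity in place of a central limit theorem. The likelihood ratio of one report has the form $1+s$, with $s$ affine in $\theta$. We write
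$$1+s=\int e^{\xi s-rs^2/2}\,d\nu(\xi,r),$$
where the signed measure $\nu$ has an exponentially small negative part and the mean of $r$ is $1+O(\delta)$. Thus a report is almost a mixture of Gaussian likelihoods, at almost no cost in information. This gives the passage from a Gaussian observation to reports.

The opposite passage has a further obstacle. Each user contributes a factor of the form $1+b$ to a characteristic function in which we need $e^b$. We correct this for a few randomly chosen users, with the help of a reserve group of users. That group needs corrections of its own, but fewer, and the recursion dies out.

Several ingredients are borrowed. Localization by a preliminary estimate comes from [7], [9]. Nearly positive signed kernels are used for reductions in [15]. Completing the variance of a stopped sum is a device from martingale limit theory [16]. Random truncation of the exponential series is the idea of the Poisson estimator [17].

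## 5. Combining mechanisms by conversion

For a single mechanism $B$, let $\rho$ be the supremum of the numbers $t$ such that $tJ_B(\theta)\preceq J_{\mathbf A}(\theta)$ for all $\theta$. Theorem 1 immediately gives the following.

**Corollary 1.** *Let $B$ and all the mechanisms of $\mathbf A$ be $\epsilon$-LDP, and let $\mathbf B$ consist of $m\le(1-\delta)\rho$ users applying $B$. If (3) holds with $K=e^\epsilon$, then the reports of $\mathbf A$ can be converted into $m$ independent reports of $B$, with error at most $\eta$ at every distribution.*

Any method designed for $B$ can then be run on the converted data, with its guarantees intact up to $\eta$. If the users share an output alphabet and $B$ is their average mechanism, the Cauchy–Schwarz inequality gives $\rho\ge n$. So, under (3), the hypothesis behind the compound-matrix update of [1] can be made true up to $\eta$, at the price of a fraction $\delta$ of the reports.

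The leverage is easy to bound for the usual mechanisms.

**Proposition 3.**

1. *Consider the setting of Corollary 1. Suppose that $n^A\,\pi a\ge t$ for every column $a$ of every mechanism $A$ of $\mathbf A$, where $n^A$ users apply $A$. Suppose also that $\rho\,\pi a\ge t$ for every column of $B$. Then $\beta^2\le1/t$.*
2. *Let $\pi$ be uniform, and let all the mechanisms of $\mathbf A$ and $\mathbf B$ be $k$-RR or Rappor, with arbitrary levels in $(0,1]$. Then each of them has $J_A(\pi)[v]=j_A|v|^2$ for a number $j_A$, and $\beta^2\le Ck\,\max_Aj_A/\sum_{i=1}^nj_{A^i}$.*
3. *Let $\mathbf A$ consist of $n$ Rappor users and let $B$ be $k$-RR, all at the same level $\epsilon\le1$. Then $\rho=e^{O(\epsilon)}nk/4$, and Corollary 1 applies when $n\ge Ck\,\delta^{-6}\log^6(nk/\delta\eta)$.*

Part 1 covers geometric mechanisms whose outputs all have large enough expected counts. By part 3, at high privacy one Rappor report is worth about $k/4$ reports of $k$-RR, for all purposes at once. The conversion works far below the order $k^2/\epsilon^2$ of reports needed to learn $\theta$ in total variation [4], [6].

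## 6. Estimation by conversion

In this section $\Theta$, $\beta$ and $N$ are defined from the mixture $\mathbf A$ alone.

Suppose that $\mathbf A$ is $\epsilon$-LDP and satisfies (3) with $K=e^\epsilon$. By (2) and Theorem 1, it can be converted into a Gaussian observation with information $(1-\delta)e^{-\epsilon}J_{\mathbf A}(\pi)$. It can also be produced from one with information $(1-\delta)^{-1}e^{\epsilon}J_{\mathbf A}(\pi)$. Hence, for every loss with values in $[0,1]$ and every subset of the simplex, its minimax risk lies between the two Gaussian risks, up to $\eta$.

Locally, the factors $e^{\pm\epsilon}$ disappear. Let $G_\theta$ be the centered Gaussian vector in $T$ with density proportional to $e^{-J_{\mathbf A}(\theta)[v]/2}$, and put
$$s_x^2=C\delta^{-1}\log(NkK/\delta\eta)\,\mathrm{Var}(G_{\theta,x}).$$

**Theorem 2.** *Suppose that (3) holds and that $J_{\mathbf A}(\pi)$ is positive definite.*

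1. *There is a randomized estimator $\hat\theta$, whose entries sum to one but may be negative, such that for every $\theta\in\Theta$, every norm on $T$ and every $r>0$,*
$$P_\theta\big(\|\hat\theta-\theta\|>(1+\delta)r\big)\le P(\|G_\theta\|>r)+\eta.$$
2. *Let $\theta\in\Theta$ satisfy $\theta_x\ge s_x$ for all $x$. For every estimator $\tilde\theta$ with entries summing to one, every norm and every $r>0$, there is a distribution $\theta'$ with $|\theta'_x-\theta_x|\le s_x$ for all $x$ and*
$$P_{\theta'}\big(\|\tilde\theta-\theta'\|>(1-\delta)r\big)\ge P(\|G_\theta\|>r)-\eta.$$

The earth mover's distance for any ground metric is a norm on $T$, so the theorem covers the utility measure of [1]. If a valid distribution is required, projecting $\hat\theta$ in the chosen norm at most doubles the error.

## 7. Conclusion

Under bounded ratios and small leverage, the Fisher information determines what a mixture of privacy mechanisms can be turned into, up to an arbitrarily small fraction. Since this information adds over users, the diversity of their mechanisms has no further cost. We have not optimized the exponents in (3), and we make no claim about running time.

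## Appendix A. Two identities

By rescaling $\delta$, it suffices to prove the theorems for $\delta$ below a small absolute constant, with $1\pm C\delta$ in place of $1\pm\delta$. Put
$$L=\lceil C_*\log(NkK/\delta\eta)\rceil,\qquad\omega=\delta/L,\qquad R=L/\omega^2,\qquad\gamma=3000\,\delta^2/L.$$
A quantity is *negligible* if it is at most $(NkKL/\delta)^Ce^{-L}$. We take $C_*$ so large that all the negligible quantities below are at most $\min(\delta,\eta)$, and we choose $c_0$ last.

For a signed measure $\mathsf m$, let $\|\mathsf m\|$ be the total mass of $|\mathsf m|$. If $\mathsf m$ has mass one, its *repair* is the probability measure $|\mathsf m|/\|\mathsf m\|$. The repair is dominated by $|\mathsf m|$ and lies within $2(\|\mathsf m\|-1)$ of $\mathsf m$. If at most $N$ signed measures are each negligibly close to a probability measure, then the two products are also negligibly close.

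A *local mixture* consists of probability vectors $(p_{iz})_z$ and vectors $h_{iz}\in\mathbb R^d$, with $d<k$ and $\sum_zp_{iz}h_{iz}=0$. At the parameter $v$, user $i$ reports $z$ with probability $p_{iz}(1+\ell_{iz})$, where $\ell_{iz}=\langle h_{iz},v\rangle\ge-1$. Its information is $J=\sum_{i,z}p_{iz}h_{iz}h_{iz}^\top$. We call $v$ *near* if
$$\sum_{i,z}p_{iz}(|\ell_{iz}|/\omega)^L\le e^{-L}.$$
A pair $(i,z)$ is *exceptional* if $|\ell_{iz}|>\omega$. For near $v$,
$$\sum_{\text{exceptional}}p_{iz}\le\sum_{\text{exceptional}}p_{iz}|\ell_{iz}|/\omega\le e^{-L}.\tag{4}$$

We write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$.

**Lemma 1.** *There is a signed measure $\nu$ on pairs $(\xi,r)\in\mathbb R\times\{1,R\}$ such that*
$$\int e^{\xi s-rs^2/2}\,d\nu=1+s\qquad\text{for all }s\in\mathbb C.\tag{5}$$
*For real $s$, the measure $\nu_s=e^{\xi s-rs^2/2}\nu$ satisfies $\|\nu_s\|\le C(1+|s|)$. If $|s|\le\omega$, its negative part has mass at most $Ce^{-L}$, and $\int r\,d|\nu_s|\le1+C\delta$.*

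*Proof.* Let $\alpha=C_1\omega^3$ and
$$\kappa(w)=(1-\alpha)\sqrt{2\pi e}\;\varphi_{1-1/R}(w-1),$$
so that $0\le\kappa\le2$. With $u=1/(R-1)\le\omega^2$ we have
$$\log\frac{\kappa(w)}{1-\alpha}=(1+u)\Big(w-\frac{w^2}2\Big)+\frac{\log(1+u)-u}2.$$
For $|w|\le3\omega$ this equals $\log(1+w)+O(\omega^3)$. So, if $C_1$ is large enough,
$$0\le1+w-\kappa(w)\le C\omega^3\qquad(|w|\le3\omega).\tag{6}$$

Let $\nu$ have mass $1-\alpha$ at $(1,1)$. On $r=R$, let $\xi=Rw$, where $w$ has the signed density $1+w-\kappa(w)$ with respect to $\mathcal N(0,1/R)$.

For real $s$, the measure $\nu_s$ then has mass $(1-\alpha)e^{s-s^2/2}$ at $(1,1)$. On $r=R$ it has the density $1+w-\kappa(w)$ with respect to $\mathcal N(s,1/R)$. Under this Gaussian law the mean of $\kappa$ is
$$(1-\alpha)\sqrt{2\pi e}\,\varphi_1(s-1)=(1-\alpha)e^{s-s^2/2}.$$
This proves (5) for real $s$, and both sides are entire. It also proves the bound on $\|\nu_s\|$.

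If $|s|\le\omega$, the region $|w|>3\omega$ is at least $2\sqrt L$ standard deviations from $s$, so its $|\nu_s|$-mass is at most $Ce^{-L}$. By (6) it contains the negative part, and
$$\int r\,d|\nu_s|\le e^\omega+CR(\omega^3+e^{-L}).$$
Since $R\omega^3=\delta$, this is at most $1+C\delta$. ∎

**Lemma 2.** *Let $\mathsf m=\mathsf m_1\otimes\dots\otimes\mathsf m_n$ be a product of finite signed measures. Let $\zeta_i\in\mathbb R^d$ and $0\preceq\Gamma_i\preceq\gamma I$ be functions of the $i$-th coordinate, with*
$$\int e^{\mathrm i\langle t,\zeta_i\rangle+t^\top\Gamma_it/2}\,d\mathsf m_i=1\qquad\text{for all }t\in\mathbb R^d.$$
*Let $\tau$ be the first $i$ with $\sum_{j\le i}\Gamma_j\not\preceq(1-2\gamma)I$, or $n$ if there is none. Put $\zeta=\sum_{i\le\tau}\zeta_i$ and $\Gamma=\sum_{i\le\tau}\Gamma_i$. Then for all $y$,*
$$\int\varphi_{I-\Gamma}(y-\zeta)\,d\mathsf m=\varphi_I(y).$$

*Proof.* We have $I-\Gamma\succeq\gamma I$, so the left side is continuous and integrable. Let $W_i$ be the integrand in the hypothesis. The Fourier transform of the left side is $e^{-|t|^2/2}\int\prod_{i\le\tau}W_i\,d\mathsf m$. Now
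$$\prod_{i\le\tau}W_i=1+\sum_i\mathbf 1_{\tau\ge i}\,(W_i-1)\prod_{j<i}W_j.$$
Each $\mathsf m_i$ has mass one, and the event $\tau\ge i$ depends only on earlier coordinates. Hence every term of the sum integrates to zero. ∎

## Appendix B. From a Gaussian observation to reports

In what follows, $C_0$ is a sufficiently large absolute constant.

**Lemma 3.** *Let a local mixture satisfy $J\preceq(1-C_0\delta)I$ and $|h_{iz}|\le\delta^2/L^2$. Then its reports can be produced from $Y\sim\mathcal N(v,I)$ with negligible error at every near $v$.*

*Proof.* Let $\mathsf m_i=p_i\otimes\nu$, with $\zeta_i=\xi h_{iz}$ and $\Gamma_i=rh_{iz}h_{iz}^\top\preceq(\delta^2/L)I$. By (5) and $\sum_zp_{iz}h_{iz}=0$, Lemma 2 applies. Therefore, for every $y$, the signed measure
$$Q_y=\frac{\varphi_{I-\Gamma}(y-\zeta)}{\varphi_I(y)}\,\mathsf m$$
has mass one. Our map draws from the repair of $Q_Y$ and returns $(z_1,\dots,z_n)$.

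A Gaussian integral gives
$$\mathbf E\,\frac{\varphi_{I-\Gamma}(Y-\zeta)}{\varphi_I(Y)}=e^{\langle\zeta,v\rangle-v^\top\Gamma v/2}=\prod_{i\le\tau}e^{\xi_i\ell_{iz_i}-r_i\ell_{iz_i}^2/2}.\tag{7}$$
Let $\mathsf m_i^v$ be the measure $p_{iz}\,\nu_{\ell_{iz}}$, and let $\mathsf m^v=\bigotimes_i\mathsf m_i^v$. By (5), the marginal of $\mathsf m^v$ on $(z_1,\dots,z_n)$ is exactly the law of the reports. By Lemma 1 and (4), the numbers $\|\mathsf m^v_i\|-1$ and $\|\mathsf m_i\|-1$ are negligible.

Integrating (7) against $|\mathsf m|$, from the last coordinate to the first, gives
$$\mathbf E\|Q_Y\|\le\prod_i\max(\|\mathsf m_i^v\|,\|\mathsf m_i\|).$$
So $\mathbf E\|Q_Y\|-1$ is negligible, and the repair has a negligible effect.

It remains to compare $\mathbf EQ_Y$ with $\mathsf m^v$. By (7) they agree on $\{\tau=n\}$. Under the product of the repairs of the $\mathsf m_i^v$, Lemma 1 and (4) give
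$$\sum_i\mathbf E\Gamma_i\preceq(1+C\delta)J+\delta I.$$
Since $\gamma L/\delta=3000\delta$ and $C_0$ is large, (1) shows that $\tau<n$ has negligible probability. Thus the two measures agree on a set whose mass is negligibly close to one. Their norms exceed one negligibly, so they are negligibly close. ∎

## Appendix C. From reports to a Gaussian observation

We first allow some outside help. A *request* is a pair $(i,z)$, and its *answer* is a fresh draw from $\mathcal N(\ell_{iz},1/R)$.

**Lemma 4.** *Let a local mixture satisfy $J\succ0$ and $h_{iz}^\top J^{-1}h_{iz}\le\lambda\le\delta^4/L^4$. Let $0\preceq H\preceq(1-C_0\delta)J$. There is a procedure that draws a list of requests without looking at the data, and then produces $\mathcal N(H^{1/2}v,I)$ from the reports and the answers, with negligible error at every near $v$. Moreover:*

- *the sublists of different users are independent, and each is longer than $2L$ with probability at most $e^{-L}$;*
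- *the pair $(i,z)$ occurs at most $3\lambda p_{iz}$ times in expectation;*
- *the expected length of the list is $3\operatorname{tr}(J^{-1}H)$.*

*Proof.* **The procedure.** We describe the contribution $(\zeta_i,\Gamma_i)$ of user $i$, omitting the index $i$ elsewhere. Put
$$f_z=H^{1/2}J^{-1}h_z,\qquad q=\sum_zp_z|f_z|^2,\qquad p'_z=\frac{p_z}2\Big(1+\frac{|f_z|^2}q\Big).$$
Then $|f_z|^2\le\lambda$ and $q\le\lambda$. If $q=0$, the contribution is zero. Otherwise there are two cases.

*(a) With probability $1-q$,* take the user's report $Z$, draw $(\xi,r)$ from $\nu$, and set
$$\zeta_i=\xi f_Z,\qquad\Gamma_i=rf_Zf_Z^\top.$$

*(b) With probability $q$,* draw an integer $j\ge2$ with probability $2^{1-j}$. Draw $z_1,\dots,z_j$ independently from $p'$ and request them. Clip the $l$-th answer to $[-4\omega,4\omega]$, and round it randomly, without bias, to $w_l\in\{\pm4\omega\}$. Put
$$u_l=(p_{z_l}/p'_{z_l})\,w_lf_{z_l},\qquad\sigma^2=100L/q.$$
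Draw $(g_1,\dots,g_j)$ with the signed density
$$D=1+\frac{g_1}\sigma+\frac1{2q}\prod_{l=1}^j\frac{2g_l}\sigma$$
with respect to $\mathcal N(0,I_j)$, and set
$$\zeta_i=\sigma\sum_l\frac{g_lu_l}l,\qquad\Gamma_i=\sigma^2\sum_l\frac{u_lu_l^\top}{l^2}.$$

The actual procedure uses the repairs of the two signed laws, neither of which depends on $v$. It returns
$$\sum_i\zeta_i+\mathcal N\Big(0,I-\sum_i\Gamma_i\Big)$$
if $\sum_i\Gamma_i\preceq I$, and zero otherwise. The three claims about the list follow from $\mathbf Ej=3$, $qp'_z\le\lambda p_z$ and $\sum_iq_i=\operatorname{tr}(J^{-1}H)$.

**Removing the exceptional pairs.** For the analysis, set the exceptional $\ell_{iz}$ to zero and then subtract the $p_i$-mean for each user. Call the result $\bar\ell_{iz}$. By (4),
$$|\bar\ell_{iz}|\le2\omega,\qquad\sum_{i,z}p_{iz}|\ell_{iz}-\bar\ell_{iz}|\le2\omega e^{-L}.$$
The mean of a rounded answer is a 1-Lipschitz function of $\ell$, and it is within $\omega e^{-L}$ of $\ell$ when $|\ell|\le2\omega$. Using the bound $3\lambda p_{iz}$ on the requests, we may therefore assume, at negligible cost, that the reports have law $p_{iz}(1+\bar\ell_{iz})$ and that the rounded answers have mean exactly $\bar\ell_{iz}$. Put $b_i=\sum_zp_z\bar\ell_zf_z$. Then $\sum_ib_i$ is negligibly close to $H^{1/2}v$.

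**An exact identity.** Let $\mathsf m_i$ be the signed law of the variables of user $i$ before the repairs. For $t\in\mathbb C^d$, we integrate $\exp(t^\top\zeta_i-t^\top\Gamma_it/2)$. In case (a), identity (5) gives $1+t^\top b_i$.

In case (b), we use $\mathbf E[g\,e^{sg-s^2/2}]=s$ for a standard Gaussian $g$. Integrating over $g_1,\dots,g_j$ gives
$$1+t^\top u_1+\frac{2^{j-1}}{q\,j!}\prod_{l=1}^jt^\top u_l.$$
The $u_l$ are independent with mean $b_i$. Averaging over them and over $j$ gives
$$1+t^\top b_i+\frac1q\sum_{j\ge2}\frac{(t^\top b_i)^j}{j!}.$$
With the weights $1-q$ and $q$, the two cases add up to $e^{t^\top b_i}$. So the pairs $(\zeta_i-b_i,\Gamma_i)$ satisfy the identity required in Lemma 2.

**Negative parts.** We have $D>0$ whenever all $|g_l|\le2\sqrt L$, and $\mathbf ED^2\le2$. By the Cauchy–Schwarz inequality, the negative part of $D$ has mass at most $2\sqrt j\,e^{-L}$. Together with Lemma 1, this shows that the repairs change $\bigotimes_i\mathsf m_i$ negligibly.

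**Covariances.** In case (a), $\Gamma_i\preceq R\lambda I\preceq\gamma I$. In case (b), we have $(p_z/p'_z)|f_z|\le\sqrt q$, so $|u_l|\le4\omega\sqrt q$ and
$$\Gamma_i\preceq1600L\omega^2\Big(\sum_ll^{-2}\Big)I\preceq\gamma I.$$
Also $\mathbf Eu_lu_l^\top\preceq32\omega^2\sum_zp_zf_zf_z^\top$, because $p_z\le2p'_z$. Hence, under the repaired law,
$$\sum_i\mathbf E\Gamma_i\preceq(1+C\delta+CL\omega^2)\,H^{1/2}J^{-1}H^{1/2}.$$
By (1), $\sum_i\Gamma_i\preceq(1-2\gamma)I$ except with negligible probability. On this event $\tau=n$. Lemma 2 now shows that the output minus $\sum_ib_i$ is negligibly close in law to $\mathcal N(0,I)$. ∎

We now obtain the answers from other users.

**Lemma 5.** *Let a local mixture satisfy $J=I$ and $|h_{iz}|\le\delta^3/L^3$. Then $\mathcal N(\sqrt{1-C\delta}\,v,I)$ can be produced from its reports alone, with negligible error at every near $v$.*

*Proof.* Assign each user independently to one of the groups $1,\dots,L$, each with probability $\delta/L$, and to group $0$ otherwise. By (1), we can fix an assignment in which the information matrices of the groups satisfy
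$$J_0\succeq(1-3\delta)I,\qquad J_g\succeq\frac\delta{2L}I\quad(1\le g\le L).$$
Then $h_{iz}^\top J_g^{-1}h_{iz}\le\lambda:=2\delta^5/L^5$ for all $i,z,g$. A near $v$ is also near for each group.

Let $H_0=(1-C_0\delta)J_0$. Given $H_g$, start the procedure of Lemma 4 on group $g$. Let $U_g$ be the number of its requests, and put
$$H_{g+1}=R\sum_{\text{requests }(i,z)}h_{iz}h_{iz}^\top.$$
By Gaussian post-processing, independent answers to all these requests can be produced from $\mathcal N(H_{g+1}^{1/2}v,I)$. We obtain this vector recursively from group $g+1$. The recursion stops when there are no requests. It *fails* if some $H_g\not\preceq(1-C_0\delta)J_g$, or if $U_L>0$.

The groups are disjoint, and the requests do not depend on the data. So the error at level $g$ is at most the negligible error of Lemma 4 plus the expected error at level $g+1$. By induction, the total error is at most the probability of failure plus a negligible quantity.

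Suppose that no failure has occurred up to $H_g$. Conditionally on $H_g$,
$$\mathbf EH_{g+1}\preceq3R\lambda I=(6\delta^3/L^2)I.$$
A user with at most $2L$ requests contributes at most $(2\delta^4/L^2)I$, and longer sublists have negligible probability. Applying (1) with the longer sublists discarded, we get
$$H_{g+1}\preceq(C\delta^3/L)I\preceq J_{g+1}/2$$
except with negligible probability. Failures of the first kind are therefore negligible.

For the second kind, set the counts to zero after a failure. We have $\mathbf EU_0\le3d$. Since $\operatorname{tr}(J_{g+1}^{-1}H_{g+1})\le R\lambda U_g$, Lemma 4 gives
$$\mathbf EU_{g+1}\le3R\lambda\,\mathbf EU_g\le\mathbf EU_g/e.$$
Thus $P(U_L>0)\le3de^{-L}$.

We have produced $\mathcal N(H_0^{1/2}v,I)$ with $H_0\succeq(1-C\delta)I$. A Gaussian post-processing finishes the proof. ∎

## Appendix D. Proofs of the theorems

**Proof of Theorem 1.** Since $\beta$ is finite, all columns vanish on the kernel of $J_{\mathbf A}(\pi)$. So does the information of a Gaussian target, unless the statement is vacuous. We pass to the quotient of $T$ by this kernel, with coordinates in which $J_{\mathbf A}(\pi)=I$. For a column $a$, define $h^a$ by $\langle h^a,u\rangle=ua/\pi a$, so that $|h^a|\le\beta$.

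*Step 1: a preliminary estimate.* Suppose that $\mathbf A$ is a mixture. Sampling its users at rate $\delta/K^2$ and applying (1), we can fix a set $S$ of users with
$$\frac\delta{2K^2}I\preceq J_S(\pi)\preceq\frac{2\delta}{K^2}I.$$
As in (2), $J_S(\mu)\preceq2\delta J_{\mathbf A}(\mu)$ for all $\mu\in\Theta$. If $a_i$ is the column reported by user $i$, then
$$\check\theta=\pi+J_S(\pi)^{-1}\sum_{i\in S}h^{a_i}$$
is unbiased for $\theta$. For any column $a$, the variable $\langle h^a,\check\theta-\theta\rangle$ is a sum of independent centered terms. They are bounded by $4K^2\beta^2/\delta$, and their total variance is at most $2K^3\beta^2/\delta$. By Bernstein's inequality and (3),
$$\big(\mathbf E|\langle h^a,\check\theta-\theta\rangle|^L\big)^{1/L}\le C\sqrt{L/\delta}\,K^{3/2}\beta.\tag{8}$$
If $\mathbf A$ is Gaussian, split it by post-processing into two independent observations, the first with information $(\delta/K^2)I$. The first gives an unbiased $\check\theta$ that satisfies (8).

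*Step 2: a center.* Define the seminorm
$$\|u\|_*=\Big(\sum_a(\pi a)\,|\langle h^a,u\rangle|^L\Big)^{1/L},$$
where the sum is over the columns of all users of $\mathbf A$ and $\mathbf B$. The weights sum to at most $N\le e^L$. By (8), Markov's inequality and (3), we have $\|\check\theta-\theta\|_*\le\omega/(10K)$ with probability at least $1-e^{-L}$. We condition on a preliminary estimate with this property. The remaining data are independent of it.

Fix in advance a finite subset of $\Theta$ that is $\omega/(10K)$-dense for $\|\cdot\|_*$. Let $\mu$ be its point closest to $\check\theta$. Then $\|\theta-\mu\|_*\le3\omega/(10K)$.

View each mixture as a local mixture centered at $\mu$, with
$$p=\mu a,\qquad\langle h,u\rangle=ua/\mu a,\qquad v=\theta-\mu.$$
Since $(\sum p|\ell|^L)^{1/L}\le K\|v\|_*\le\omega/e$, the parameter $v$ is near. By (2) and (3), every $h$ satisfies
$$|\langle h,u\rangle|\le\frac{\delta^3}{2L^3}\,J_{\mathbf A}(\mu)[u]^{1/2}.\tag{9}$$

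*Step 3: information at the center.* The information of a mixture at $\theta$ is $\sum p\,hh^\top/(1+\ell)$, and $1+\ell\ge K^{-2}$. We separate the exceptional pairs and use (4) and (9). For $\mathbf C\in\{\mathbf A,\mathbf B\}$ and all $u$, this gives
$$\big|J_{\mathbf C}(\theta)[u]-J_{\mathbf C}(\mu)[u]\big|\le2\omega J_{\mathbf C}(\mu)[u]+K^2e^{-L}J_{\mathbf A}(\mu)[u].\tag{10}$$
For a Gaussian observation the left side is zero.

*Step 4: conversion.* The unused part of $\mathbf A$ has information at least $(1-2\delta)J_{\mathbf A}(\mu)$ at $\mu$. By (9) and Lemma 5, or directly if $\mathbf A$ is Gaussian, it yields with negligible error a Gaussian observation of $v$ with information
$$H=(1-C_2\delta)J_{\mathbf A}(\mu),$$
where $C_2$ is an absolute constant.

Suppose that $J_{\mathbf B}(\theta)\preceq(1-C\delta)J_{\mathbf A}(\theta)$ with $C$ large. Then (10) gives $J_{\mathbf B}(\mu)\preceq(1-C_0\delta)H$. If $\mathbf B$ is a mixture, apply Lemma 3 in coordinates in which $H=I$; its bound on $|h|$ follows from (9). If $\mathbf B$ is Gaussian, apply a post-processing and a known translation. Whenever the matrix inequality fails at $\mu$, the map returns an arbitrary output.

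No step of the map uses $\theta$, and the total error is negligible. ∎

**Proof of Theorem 2.** For part 1, run the construction above until the Gaussian observation with information $H$ is obtained. Rescale it and add $\mu$ to obtain $\hat\theta$. Given a good preliminary estimate, $\hat\theta-\theta$ is negligibly close in law to $\mathcal N(0,H^{-1})$. By (10), $H\succeq(1-C\delta)J_{\mathbf A}(\theta)$. So $G_\theta/\sqrt{1-C\delta}$ is distributed as this Gaussian vector plus an independent one, and Anderson's inequality gives the claim.

For part 2, center the local mixture at $\theta$, and draw $v$ from the law of $G_\theta/\sqrt\delta$. Except with probability $2ke^{-L}$, we have $|v_x|\le s_x$ for all $x$, and then $\theta+v$ is a distribution. By (2), each $\ell_{iz}$ is centered Gaussian with variance at most $K^3\beta^2/\delta$. As in Step 2, $v$ is therefore near except with negligible probability.

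By Lemma 3, at all such $v$ the reports can be simulated from a Gaussian observation with information $J_{\mathbf A}(\theta)/(1-C_0\delta)$. Composing this simulation with $\tilde\theta$ gives an estimator in the Gaussian model. In that model the posterior of $v$ is Gaussian, with precision at most $(1+C\delta)J_{\mathbf A}(\theta)$. By Anderson's inequality, the error exceeds $r/\sqrt{1+C\delta}$ with probability at least $P(\|G_\theta\|>r)$, on average over $v$. Discarding the negligible set of bad $v$ and the simulation error leaves a $\theta'=\theta+v$ as required. ∎

## Appendix E. Proofs of the propositions

**Proof of Proposition 1.** Consider the affinity $\int\sqrt{dP_\theta\,dP_{\theta+v}}$. For a Gaussian observation with information $H$, it equals $e^{-H[v]/8}$. For a mixture it equals $\prod_i\sum_zp_{iz}\sqrt{1+\ell_{iz}}$, where $p=\theta a$ and $\ell=va/\theta a$. By (2) and (3), $|\ell|\le c_0\delta^3$. Taylor's formula then shows that the affinity is
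$$\exp\big(-(1+O(c_0\delta^3))\,J(\theta)[v]/8\big).$$
So the affinity of $\mathbf A$ exceeds that of $\mathbf B$ by at least $c\delta$.

A randomized map cannot decrease the affinity. Moving one of the two laws by $t$ in total variation changes it by at most $\sqrt{2t}$. Hence one of the two errors is at least $c\delta^2$. ∎

**Proof of Proposition 2.** On $\Theta$ we have $J_{\mathbf A}(\theta)[v]=n\sum_xv_x^2/\theta_x\ge nk|v|^2/2$.

Group the secrets into $k/2$ pairs. Give the $j$-th pair the probabilities $(1\pm x_j/2)/k$, where the $x_j$ are independent uniform signs. From $\mathbf B$, each sign can be guessed independently with success probability
$$P\big(\mathcal N(0,1)<\sqrt{n/8k}\big)>0.504.$$
The samples of $\mathbf A$ meet at most a fraction $0.002$ of the pairs. Given these samples, the other signs remain independent and uniform. So any rule based on $\mathbf A$ gets at most a fraction $0.501+o(1)$ of the signs right, with probability tending to one.

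Consider the event that the guessing rule for $\mathbf B$ gets at least a fraction $0.503$ right. Averaged over the signs, its probability tends to one on true data, and to zero on converted data. ∎

**Proof of Proposition 3.** For part 1, keep only the terms of one column. This gives $J_{\mathbf A}(\pi)[v]\ge n^A(va)^2/\pi a$ for a column of $A$. For a column of $B$, it gives $J_{\mathbf A}(\pi)[v]\ge\rho J_B(\pi)[v]\ge\rho(va)^2/\pi a$.

For part 2, both forms are invariant under permutations when $\pi$ is uniform, so they are multiples of $|v|^2$. For $k$-RR we have $\pi a=1/k$, hence $(va/\pi a)^2\le kj_A|v|^2$. Moreover,
$$J_A(\theta)[v]=\frac{(e^\epsilon-1)^2}{e^\epsilon+k-1}\sum_x\frac{v_x^2}{1+(e^\epsilon-1)\theta_x}=e^{O(\epsilon)}\frac{\epsilon^2}k|v|^2.$$

For Rappor, let $Q$ be the law of $k$ independent bits of mean $1/(1+e^{\epsilon/2})$. The column of the report $z$ is $a_x=Q(z)e^{\epsilon(z_x-1/2)}$. Thus $\theta a$ is within a factor $e^{\epsilon/2}$ of $Q(z)$, and $va=2\sinh(\epsilon/2)\,Q(z)\langle v,z\rangle$. It follows that
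$$J_A(\theta)[v]=e^{O(\epsilon)}\,4\sinh^2(\epsilon/4)\,|v|^2=e^{O(\epsilon)}\frac{\epsilon^2}4|v|^2.$$
It also follows that $(va/\pi a)^2\le C\epsilon^2k|v|^2\le Ckj_A|v|^2$. This proves part 2.

For part 3, the two displayed formulas give $\rho=e^{O(\epsilon)}nk/4$, and part 2 gives $\beta^2\le Ck/n$. Since $K\le e$ and $N\le Cnk$, the stated bound on $n$ implies (3). ∎
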